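# Bounding the Regret of Value-of-Information Macro-Actions One Step at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

This note gives a short proof of the regret bound of Flaspohler, Roy and Fisher for value-of-information (VoI) macro-actions in partially observable Markov decision processes (POMDPs). The original proof unrolls each macro-action and solves a recursion that depends on its length. We observe that every primitive action the agent executes was selected at a nearby belief, and therefore has a small Bellman residual. These residuals telescope, so macro-action lengths never enter the argument. The resulting bound is slightly stronger than the original.

## 1 Introduction

A POMDP planner can save computation by ignoring observations that barely affect its reward. Flaspohler, Roy and Fisher [1], henceforth FRF, do this whenever the value of an observation is at most a threshold $\tau$. They join the resulting open-loop actions into macro-actions at a finite set of beliefs $\mathcal B$. At run time, the agent borrows the macro-action of its nearest neighbor in $\mathcal B$. The main result of [1], Theorem 5.2, bounds the regret of this policy. We prove

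$$
r_H=\big\|V_H^*-V_H^{MA}\big\|_\infty\le\frac{1-\gamma^H}{1-\gamma}\Big(\delta\,(3L+R_{\max}+\gamma kL)+\tau\Big). \tag{1}
$$

Here $\gamma$ is the discount factor, $\delta$ is the covering radius of $\mathcal B$, $L$ is a Lipschitz constant for the value functions, $R_{\max}$ bounds the rewards, and $k$ is the contraction coefficient of the open-loop dynamics. FRF's bound has $R_{\max}/(1-\gamma k)$ in place of $R_{\max}$, so it follows from Eq. 1.

FRF compare the returns of an entire length-$l$ macro-action from two beliefs. They sum a geometric series of reward differences, derive a recursion from horizon $h$ to horizon $h-l$, and take the worst $l$ in each term. We replace these steps with a single one-step inequality, Lemma 5.4. The whole proof occupies three displays in Section 5.

The description in [1] leaves implicit where the backup equation must hold and what the agent does when there is no macro-action to borrow. Section 4 fixes both points. Section 6 and the supplement examine other readings.

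## 2 Related Work

The algorithm, the theorem and the use of the planner's value function as an intermediate quantity are due to FRF. Their argument [1, Eqs. S1–S32] is the only earlier proof that we know of. Laouar, Ho and Sunberg [2] give a short proof for a related backup with a relative threshold, without a belief cover or borrowed macro-actions. We adopt their device of treating the open- and closed-loop versions of an action as separate choices. Kong and Indelman [3] obtain a different kind of guarantee for open-loop planning, namely computable bounds that identify an optimal action.

Our tools are standard. Lemma 5.3 is a one-sided form of FRF's backup estimate and follows the usual analysis of point-based value iteration [4]. Bounding policy loss by Bellman residuals is classical [5, 6], and the telescoping sum is the one behind the performance difference lemma [7]. That lemma has recently been applied to controllers that act on approximate beliefs [8, 9]. Our contribution is to view the macro-action policy as such a controller.

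## 3 Planning Preliminaries

Fix a POMDP with $|R(s,a)|\le R_{\max}$ and discount $0<\gamma<1$. Put $c_h=\sum_{t<h}\gamma^t=(1-\gamma^h)/(1-\gamma)$. Beliefs are probability densities on a $\sigma$-finite state space, compared in the $L^1$ norm. As in [1], the maxima and expectations below are taken to exist.

A *step* $u$ is an action $a$ together with a mode, open or closed. Its expected reward at belief $b$ is $r(b,u)=\mathbb E_{s\sim b}R(s,a)$, which is $R_{\max}$-Lipschitz in $b$. We write $b^u$ for the next belief. A closed step reads the observation $z$, and $b^u$ is the random posterior $b^{a,z}$. An open step ignores it, and $b^u=T_ab$, where $T_a$ is the transition operator.

Let $k\in[0,1]$ satisfy $\|T_ab-T_ax\|_1\le k\|b-x\|_1$ for all actions $a$ and beliefs $b,x$. The value $k=1$ always works, because $|T_af|\le T_a|f|$ and $T_a$ preserves integrals [10].

The optimal values are $V_0^*(b)=\max_u r(b,u)$ and

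$$
V_h^*(b)=\max_{u\text{ closed}}\big\{r(b,u)+\gamma\,\mathbb E\,V_{h-1}^*(b^u)\big\}. \tag{2}
$$

## 4 Belief-Dependent Macro-Actions

### 4.1 The VoI Backup

The planner starts from $\hat V_0=V_0^*$. For $h\ge1$ it forms the look-ahead values

$$
Q_h(b,u)=r(b,u)+\gamma\,\mathbb E\,\hat V_{h-1}(b^u). \tag{3}
$$

Let $V_h^{OLP}(b)$ and $V_h^{CLP}(b)$ be their maxima over open and closed steps. Fix $\tau\ge0$. The selected step $u_h(b)$ is the best open step if the value of information $V_h^{CLP}(b)-V_h^{OLP}(b)$ is at most $\tau$, and the best closed step otherwise. In either case,

$$
Q_h(b,u_h(b))\ge V_h^{CLP}(b)-\tau. \tag{4}
$$

The backup equation, which is also Eq. 5 of [1], is

$$
\hat V_h(b)=Q_h(b,u_h(b)). \tag{5}
$$

### 4.2 Chaining and Execution

The *chain* of $x\in\mathcal B$ at horizon $h$ is built as follows. While $h\ge1$ and $u=u_h(x)$ is open, record $u$ and replace $(x,h)$ by $(x^u,h-1)$. The recorded steps form the macro-action.

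An agent at belief $b$ with no macro-action in progress executes the macro-action of its nearest neighbor in $\mathcal B$. If that macro-action is empty, it takes one greedy step, maximizing $Q_h(b,\cdot)$ with ties going to closed steps. This step is closed whenever the value of information at $b$ is nonnegative. At horizon zero the agent collects $V_0^*$, as in the analysis of [1]. Its expected return from horizon $H$ is $V_H^{MA}$.

**Point-based values.** FRF state Eq. 5 as an identity and use it outside $\mathcal B$ [1, Eqs. S2 and S23], but they also interpolate $\hat V_h$ from $\mathcal B$. To allow interpolation, we keep only two consequences of the identity:

- **(P1)** $\hat V_h(x)\ge Q_h(x,u_h(x))$ for $x$ in $\mathcal B$, and for $x$ outside the region $\mathcal G$ that $\mathcal B$ covers.
- **(P2)** $\hat V_h(x)\le Q_h(x,u)$ whenever $u$ is recorded by a chain, or chosen greedily, at belief $x$ and horizon $h$.

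If $\mathcal G$ contains $\mathcal B$ and is closed under belief updates, values outside $\mathcal G$ are never consulted, and (P1) restricts only the values on $\mathcal B$. Section 6 shows that FRF's bound is false if Eq. 5 is required on $\mathcal B$ alone.

## 5 Analysis

Let $\mathcal G$ be a set of beliefs that the macro-action policy does not leave, with every member within distance $\delta$ of $\mathcal B$. Let $\mathcal C\supseteq\mathcal B$ be the set of beliefs visited by chains.

**Assumption 5.1.** *For $h\le H$, the functions $V_h^*$ and $\hat V_h$ are $L$-Lipschitz on $\mathcal G\cup\mathcal C$.*

These are FRF's covering and smoothness hypotheses, in the form in which they apply them [1, Eqs. S8, S22 and S26].

**Theorem 5.2.** *Suppose that $\hat V$ satisfies Eq. 5, or merely (P1) and (P2). Under Assumption 5.1, every $b\in\mathcal G$ satisfies*

$$
0\le V_H^*(b)-V_H^{MA}(b)\le c_H\big(\delta(3L+R_{\max}+\gamma kL)+\tau\big). \tag{6}
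$$

*In particular, FRF's bound holds on $\mathcal G$:*

$$
r_H\le\frac{1-\gamma^H}{1-\gamma}\Big(\delta\Big(3L+\frac{R_{\max}}{1-\gamma k}+\gamma kL\Big)+\tau\Big).
$$

### 5.1 Error of the Backup

**Lemma 5.3.** *$V_H^*-\hat V_H\le c_H(2L\delta+\tau)$ at every belief.*

*Proof.* Let $e_h=\sup(V_h^*-\hat V_h)$ over all beliefs, so $e_0=0$. On $\mathcal B$ and outside $\mathcal G$, Eqs. 2–4 and (P1) give

$$
V_h^*\le V_h^{CLP}+\gamma e_{h-1}\le\hat V_h+\tau+\gamma e_{h-1}. \tag{7}
$$

Moving from a belief in $\mathcal G$ to its nearest neighbor in $\mathcal B$ changes $V_h^*-\hat V_h$ by at most $2L\delta$. Hence $e_h\le2L\delta+\tau+\gamma e_{h-1}$, and the claim follows by induction. $\square$

### 5.2 Error of One Executed Step

**Lemma 5.4.** *If the agent executes $u$ at belief $b$ and horizon $h\ge1$, then $\hat V_h(b)-Q_h(b,u)\le(L+R_{\max}+\gamma kL)\delta$.*

*Proof.* For a greedy step, the left side is nonpositive by (P2). Otherwise $u$ is an open step that a chain recorded at some belief $x$ and the same horizon $h$. The agent and the chain began the macro-action within distance $\delta$ and have since taken the same open steps. Thus $\|b-x\|_1\le\delta$ and $\|b^u-x^u\|_1\le k\delta$. By (P2), the residual

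$$
\hat V_h(y)-Q_h(y,u)=\hat V_h(y)-r(y,u)-\gamma\hat V_{h-1}(y^u) \tag{8}
$$

is nonpositive at $y=x$. On passing to $y=b$, its three terms change by at most $L\delta$, $R_{\max}\delta$ and $\gamma kL\delta$. $\square$

**Analysis Summary.** Lemma 5.3 limits how far the planner underestimates the optimum, and Lemma 5.4 limits how much of the planner's estimate is lost at each step. It remains to add up the losses.

*Proof (Theorem 5.2).* The macro-action policy is a policy of the original POMDP, so $V_H^{MA}\le V_H^*$. Let $b_t$ and $w_t$ be its belief and step at time $t$, starting from $b$. Given the history of steps and observations read so far, including $w_t$, the belief $b_{t+1}$ has the law of $b_t^{w_t}$. By Eq. 3 and $\hat V_0=V_0^*$, the following sum therefore telescopes:

$$
\mathbb E\sum_{t=0}^{H-1}\gamma^t\big[\hat V_{H-t}(b_t)-Q_{H-t}(b_t,w_t)\big]=\hat V_H(b)-V_H^{MA}(b). \tag{9}
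$$

Lemma 5.4 bounds it by $c_H(L+R_{\max}+\gamma kL)\delta$. Adding Lemma 5.3 gives Eq. 6. $\square$

## 6 Examples

The proof is now complete. The two examples below show that neither (P1) nor (P2) can be dropped, even when Eq. 5 holds on $\mathcal B$. In both, observations reveal the state, and we identify states with point-mass beliefs. Assumption 5.1 holds with $L=R_{\max}/(1-\gamma)$.

**An uncovered region.** At state $o$, the agent may stay for reward $0$, or pay $1$ to enter an absorbing state with reward $1$ per step. Take $\gamma=0.9$, $\tau=\delta=0$, $\mathcal B=\mathcal G=\{o\}$, and $\hat V_h=V_0^*$ for all $h$.

Leaving has look-ahead value $-0.1$. So Eq. 5 holds at $o$, (P2) holds, and the agent stays and earns $0$. FRF's bound is $0$, yet $V_2^*(o)=0.71$. Here (P1) fails outside $\mathcal G$.

**An overvalued chain.** The states are $o$ and the pairs $(i,\sigma)$, with a room $i\in\{1,2,3\}$ and a coin $\sigma=\pm1$. Action $a=\pm1$ earns $1+a\sigma$, $a\sigma$ and $2a\sigma-1$ in rooms 1, 2 and 3 respectively. Each transition keeps the room and tosses the coin fairly again. At $o$, action $+1$ earns $0$ and enters room 1 with a fair coin, while action $-1$ earns $\varepsilon\in(0,\gamma)$ and enters $(2,+1)$.

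Let $m_i$ be the uniform belief on room $i$. Let $\mathcal G$ consist of the point masses, the $m_i$, and the mixtures $(1-\varepsilon)b+\varepsilon m_3$ for $b\in\{(2,+1),(2,-1),m_2\}$. This set is closed under updates. Remove these three beliefs $b$ to obtain $\mathcal B$, so that $\delta=2\varepsilon$. With $\tau=\gamma$ and $\hat V_h=V_0^*+\gamma c_h$, direct calculation gives:

| Belief | $V_h^{CLP}-\hat V_h$ | $V_h^{OLP}-\hat V_h$ | Selected mode |
|---|---|---|---|
| $o$ | $\gamma-\varepsilon$ | $0$ | open |
| in room 1 | $\gamma$ | $0$ | open |
| in room 2 | $0$ | $-\gamma$ | open |
| in room 3 | $0$ | $-2\gamma$ | closed |
| mixture | $0$ | $-\gamma(1+\varepsilon)$ | closed |

Eq. 5 holds on $\mathcal B$, but (P2) fails in room 2. The chain from $o$ enters that room, stays open, and earns $\varepsilon+\gamma$. Entering room 1 and observing earns $2\gamma c_H$. The regret is thus at least $(2c_H-1)\tau-\varepsilon$. For $H\ge2$ and small $\varepsilon$, this exceeds FRF's bound of $c_H\tau+O(\varepsilon)$.

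## 7 Conclusion

A borrowed macro-action is a sequence of steps, each selected at a belief within $\delta$ of the agent's own. Charging for these steps separately proves FRF's regret bound with no recursion over macro-action lengths, and removes the factor $1/(1-\gamma k)$.

## Supplementary Material

This supplement treats variants of the algorithm. Theorem 5.2 does not depend on it.

### A Discrete Problems

Suppose that $\mathcal G\supseteq\mathcal B$ is closed under updates, and that $\hat V_h$ is the maximum of the $\alpha$-vectors backed up at $\mathcal B$, as in [1, Section C]. Then (P1) holds on $\mathcal B$ by construction. Each vector is formed from an action $a$ and horizon-$(h-1)$ vectors $\alpha_z$, which all coincide for an open backup. Hence

$$
\alpha\cdot b=\mathbb E_{s\sim b}R(s,a)+\gamma\sum_zP(z\mid b,a)\,\alpha_z\cdot b^{a,z}\le V_h^{CLP}(b).
$$

So $\hat V_h\le V_h^{CLP}$, and (P2) is automatic at greedy steps. By Eq. 4, it can fail on a chain by at most $\tau$. The proof in Section 5 therefore gives Eq. 1 with $2\tau$ in place of $\tau$, without assuming (P2).

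### B Other Closed-Loop Rules

The proof in [1] analyzes only nonempty macro-actions. Suppose that the neighbor $x$ of $b$ has an empty one, so that $u=u_h(x)$ is closed, and that Eq. 5 holds at $x$. The agent might copy $u$, take its own best closed step, or act greedily. Each choice has look-ahead value at least $Q_h(b,u)$. Its residual is therefore at most $(L+\Lambda)\delta$, where $\Lambda$ is a Lipschitz constant of $Q_h(\cdot,u)$.

**Exact backups.** If Eq. 5 is an identity, then $Q_h(\cdot,u)$ is the value of a policy. FRF's Lipschitz assumption, which is stated for a general policy, gives $\Lambda=L$ when applied to this one. Eq. 7 now holds everywhere, so the term $2L\delta$ drops out of Lemma 5.3. Thus Eq. 1 holds for all three rules.

**$\alpha$-vectors.** Suppose that $L$ bounds the entries of the vectors, as $L=R_{\max}/(1-\gamma)$ does. Then $Q_h(b,u)=r(b,u)+\gamma\max_\beta\beta\cdot T_ab$, where each $\beta(s)=\sum_zP(z\mid s,a)\alpha_z(s)$ is bounded by $L$. So $\Lambda=R_{\max}+\gamma kL$, and all three rules meet the bound of Lemma 5.4.

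**Arbitrary interpolants.** Suppose that $\mathcal G\supseteq\mathcal B$ is closed under updates and that (P2) is known only on chains. We use an estimate of the kind found in [11]. Since $\mathcal G$ has diameter at most $2$, subtracting a constant from $\hat V_{h-1}$ gives a function $f$ with $|f|\le L$ on $\mathcal G$.

For an observation $z$, let $p,q$ be its likelihoods from $b,x$, let $y,y'$ be the posteriors, and put $d_z=\|py-qy'\|_1$. Then $|p-q|\le d_z$ and $q\|y-y'\|_1\le2d_z$, so $|pf(y)-qf(y')|\le3Ld_z$. The integral of $d_z$ over $z$ is $\|T_ab-T_ax\|_1$, which gives $\Lambda=R_{\max}+3\gamma kL$.

Hence Eq. 1 holds with $3\gamma kL$ in place of $\gamma kL$. We have not determined whether the factor $3$ is necessary in this wider setting.
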